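# Bayesian PDE Solvers with Tensor Product Priors Freeze the Fine Scales of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion forgets the fine structure of its initial condition, and a numerical method ought to do the same. This paper shows that the Bayesian solver of Wang et al. (2021), with its default Matérn tensor product prior, does not. For a class of nonlinear equations that includes Burgers' equation and the porous medium equation, an initial jump stays in place for a time that depends on neither the grid nor the equation. For the heat equation on the circle we determine the effect exactly. On a grid of spacing $h$, Fourier modes above an explicit cut-off of order $h^{-1/4}$ follow the prior instead of the equation. The worst-case error for initial data in $H^s$, $1/2<s<8$, is therefore of exact order $h^{s/4}$, although the same data determine the solution to order $h^s$. We also find the sharp conditions on the grid under which over-confidence is bounded, and prove that a logarithmically small temporal length-scale restores nearly second-order accuracy.

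**Keywords.** calibration • Matérn covariance • nonsmooth initial data • parabolic smoothing • probabilistic numerics

## 1 Introduction

Solutions of uniformly parabolic partial differential equations (PDEs) become smooth at positive times, however rough they are initially. Good classical schemes share this property, and their accuracy at positive times needs little regularity of the initial condition (Thomée, 2006). A probabilistic numerical method (PNM) proceeds differently: it places a prior on the solution and conditions on finitely many instances of the equation (Chkrebtii et al., 2016; Cockayne et al., 2019). Whether it smooths is then a question about the prior as much as about the PDE.

Wang et al. (2021) introduced a PNM for nonlinear evolution equations that alternates between linearisation and Gaussian conditioning. They recommend a product of Matérn covariances whose samples have just the derivatives that appear in the PDE. Their experiments also suggest that over-confidence is avoided when the number $m$ of spatial points is at least the number $n$ of time points.

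Existing error analyses of Gaussian process collocation assume that the solution lies in the reproducing kernel Hilbert space (RKHS) of the prior (Chen et al., 2021; Batlle et al., 2023), or concern noisy observations at random points (Gaudlitz and Wang, 2026). For the heat equation and the recommended prior, the RKHS assumption requires six derivatives of the initial condition. These results therefore leave open what happens to fine scales.

This paper asks whether the PNM inherits parabolic smoothing. It does not, and the reason can be seen by comparing two ways to satisfy the heat equation on a grid of spacing $h$. Letting the mode $\cos kx$ decay correctly costs about $k^{12}$ in squared RKHS norm. Leaving it in place, and adding a small ripple that cancels its second derivative at the grid points, costs about $k^4h^{-2}$. The second option is cheaper once $k\gg h^{-1/4}$, far below the highest frequency that the grid resolves.

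We make this comparison precise, with constants, for the heat equation on the circle. For nonlinear equations with Dirichlet conditions we prove lower bounds that do not depend on how the linearised coefficients are computed.

Section 2 describes the PNM. Section 3 establishes the freezing effect. Section 4 derives its consequences for accuracy and calibration, and gives a remedy. Section 5 concludes, and the longer proofs are in the Appendix.

## 2 Methods

Section 2.1 fixes the class of equations, Section 2.2 recalls the solver, and Section 2.3 discusses related work.

### 2.1 Set-Up and Notation

We consider
$$
\partial_tu=F_1\,\partial_xu+F_2\,\partial_x^2u\quad\text{on }[0,T]\times\Gamma,\qquad u(0,\cdot)=g, \tag{1}
$$
where $F_1,F_2$ may depend on $t,x,u,\partial_xu$. Burgers' equation has $(F_1,F_2)=(-u,\alpha)$, the porous medium equation has $(2\partial_xu,2u)$, and the heat equation has $(0,\alpha)$, with $\alpha>0$. The domain $\Gamma$ is either the circle $\mathbb R/2\pi\mathbb Z$ or an interval $[0,L]$ with boundary values held at $g(0)$ and $g(L)$.

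The time grid is $t_i=i\delta$, $0\le i<n$, with $t_{n-1}=T$. The spatial grid is $x_j=jh$, $0\le j<m$, where $h=L/(m-1)$ on the interval and $h=2\pi/m$ on the circle. Put $\|w\|_m^2=m^{-1}\sum_j|w(x_j)|^2$ and $\langle k\rangle=\max(1,|k|)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $T$, $L$, $\alpha$ and the prior, but never on the grids or the frequency.

### 2.2 The Probabilistic Numerical Method

The prior is a centred Gaussian process with covariance
$$
K(t-t')\,K_{p+1/2}(x-x'),\qquad K(t)=(1+|t|/\rho)\,e^{-|t|/\rho}. \tag{2}
$$
Here $K_{p+1/2}$ is the Matérn covariance with length-scale $\rho_2$ and integer $p\ge2$. The *default prior* has $p=2$. On the interval, the RKHS $\mathcal H$ of (2) is $H^2(0,T)\otimes H^{p+1}(0,L)$, with an equivalent norm. On the circle we use the periodised default prior, whose spatial factor is, up to an irrelevant constant,
$$
\sum_{q\in\mathbb Z}S_q\,e^{\mathrm iq(x-x')},\qquad S_q=(\rho_2^{-2}+q^2)^{-3}.
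$$

The PNM first conditions on the values $g(x_j)$, giving a mean $\mu^0$. At step $i$ it replaces $F_1,F_2$ by functions $F_{1,i},F_{2,i}$ computed from earlier steps. It then conditions on the boundary values at $t_i$ and on
$$
(\partial_tU-F_{1,i}\,\partial_xU-F_{2,i}\,\partial_x^2U)(t_i,x_j)=0,\qquad 0\le j<m, \tag{3}
$$
giving a mean $\mu^{i+1}$. This covers the linearisation of Burgers' equation in Wang et al. (2021), and their preferred linearisation $Q^{(1)}$ of the porous medium equation.

We use two standard facts about conditioning on linear functionals (see Wendland, 2005, Chapter 16). The mean $\mu^i$ is the element of least $\mathcal H$-norm that satisfies the constraints imposed so far. The final variance $\Sigma^n(t,x)$ is the supremum of $|w(t,x)|^2$ over those $w$ in the unit ball of $\mathcal H$ that satisfy the homogeneous constraints.

Wang et al. estimate the amplitude of the prior by $\hat\sigma^2$, defined as $n^{-1}$ times the sum of the squared Mahalanobis norms of the $n$ predictive residuals. They measure performance by
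$$
E_\infty=\max_{i,j}|\mu^n-u|(t_i,x_j),\qquad Z=\max\frac{|\mu^n-u|(t_i,x_j)}{\hat\sigma\,\Sigma^n(t_i,x_j)^{1/2}},
$$
where the second maximum is over grid points of positive variance.

### 2.3 Relation to Earlier Work

The closest work is that of Krämer et al. (2022). They showed that, under a product prior, the spatial derivative on the grid splits into a kernel finite difference and an independent latent force. Lemma 1 below is the Fourier form of their decomposition. Our contribution is to identify when the latent force takes over, and with what effect.

Stein (2005) pointed out that separable covariances retain their spatial singularity at nonzero time lags. Weiland et al. (2025) compared product Matérn priors with dynamically informed priors experimentally. Karvonen et al. (2020) bounded the over-confidence of Gaussian process interpolation with an estimated amplitude. The nearest classical phenomenon is the poor damping of the Crank–Nicolson scheme (Luskin and Rannacher, 1982), but at fixed times and with $\delta\asymp h$ this affects only frequencies near the grid scale. We know of no earlier derivation of the cut-off, rates or calibration thresholds given here.

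## 3 Freezing of Fine Scales

Section 3.1 treats nonlinear equations on the interval. Section 3.2 gives a sharp description for the heat equation on the circle.

### 3.1 Nonlinear Equations

The first result limits how fast the posterior mean can move, whatever the equation requires.

**Theorem 1 (A Bound Independent of the PDE).** *Let $\Gamma=[0,L]$. There is a constant $C$, depending only on the prior, $T$ and $L$, such that for all grids, all $g$ and all coefficients in (3),*
$$
\|\mu^n\|_{\mathcal H}\le C\max_j|g(x_j)|+Ch^{-p-1/2}\Big(\sum_j|g(x_{j+1})-g(x_j)|^2\Big)^{1/2}.
$$

**Proof.** Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define the staircase
$$
G(t,x)=g(x_j)+\big(g(x_{j+1})-g(x_j)\big)\,\chi\big((x-x_j)/h\big),\qquad x_j\le x\le x_{j+1}.
$$
It matches the initial and boundary data. All its derivatives vanish at the grid points, so it satisfies (3) for any coefficients. Hence $\|\mu^n\|_{\mathcal H}\le\|G\|_{\mathcal H}$. The bound follows since, for $r\ge1$,
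$$
\|\partial_x^rG\|_{L^2(0,L)}^2=h^{1-2r}\,\|\chi^{(r)}\|_{L^2}^2\sum_j|g(x_{j+1})-g(x_j)|^2.\qquad\blacksquare
$$

The following consequences are proved in Appendix A.1.

**Corollary 1 (Lower Bounds for Nonlinear Equations).** *Let $m\to\infty$.*

(i) *There is $t_*\in(0,T]$, depending only on the prior, $T$ and $L$, with the following property. Let $g$ be Lipschitz on $[0,x_*)$ and on $[x_*,L]$, with a jump of size $J$ at $x_*\in(0,L)$. For any equation (1), any time grids, any $0<t\le t_*$ and any continuous function $w$,*
$$
\liminf\ \max_j|\mu^n(t,x_j)-w(x_j)|\ge2^{-p-2}|J|.
$$

(ii) *Let $p=2$ and $n\ge m$. Consider Burgers' equation on $[0,2\pi]$ with solution*
$$
u(t,x)=\frac{2\alpha k\,e^{-\alpha k^2t}\sin kx}{2+e^{-\alpha k^2t}\cos kx},
$$
*where the integer $k$ satisfies $k/m^{2/5}\to\infty$ and $k/m\to0$. Then $\liminf E_\infty/\|g\|_\infty\ge\sqrt3/8$.*

(iii) *Let $p=2$ and $n\ge m$. For the porous medium equation with solution $u=t^{-1/3}\big(1-x^2/(12t^{2/3})\big)_+$ on $[2,10]\times[-10,10]$, we have $\liminf m^{2/3}E_\infty>0$.*

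By (i), the PNM for viscous Burgers' equation fails to converge uniformly at times when the true solution is already smooth. Increasing $p$ does not repair this. The solution in (ii) is the first test problem of Wang et al. (2021), who took $k=1$. Its relative error stays above 21% even though the number of points per wavelength tends to infinity. Part (iii) is their second test problem.

### 3.2 The Cut-Off Frequency

From now on we consider the heat equation on the circle with the default prior. Let $\mathcal K$ be the RKHS of $K$ on $[0,T]$. For $-m/2<k\le m/2$ put
$$
\tilde g_k=\frac1m\sum_jg(x_j)e^{-\mathrm ikx_j},\qquad s_k=\sum_{q\equiv k\ (\mathrm{mod}\ m)}S_q.
$$
Let $\lambda_k$ and $\epsilon_k^2$ be the mean and variance of $\alpha q^2$ when $q\equiv k$ is drawn with probability $S_q/s_k$.

Let $z_k=(v_k,\eta_k)$ be the element of least norm in $\mathcal K\times\mathcal K$ that satisfies
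$$
v(0)=1,\qquad v'(t_i)+\lambda_kv(t_i)=\epsilon_k\eta(t_i),\quad 0\le i<n. \tag{4}
$$
Let $\mathcal N_k$ be the space of pairs satisfying (4) with $v(0)=0$ instead, and let $P_k(t)$ be the supremum of $|v(t)|$ over its unit ball.

**Lemma 1.** *With $N_k=\|z_k-(K,0)\|^2$,*
$$
\mu^n(t,x_j)=\sum_k\tilde g_k\,v_k(t)\,e^{\mathrm ikx_j},\qquad \Sigma^n(t,x_j)=\sum_ks_kP_k(t)^2,\qquad \hat\sigma^2=\frac1n\sum_k\frac{N_k}{s_k}|\tilde g_k|^2.
$$

The proof is in Appendix A.2. An exact solver would have $v_k(t)=e^{-\alpha k^2t}$. A solver that ignored the PDE altogether would have $v_k(t)=K(t)$. Our main result, proved in Appendix A.3, locates the transition between the two. Define
$$
k_*=\Big(\frac{96}{\alpha^3\rho^3h^2}\Big)^{1/8},\qquad \Theta_k=\frac{k^8}{k^8+k_*^8},\qquad \omega=\frac{h+\delta}{\sqrt h}.
$$
Note that $\omega\to0$ precisely when $m\to\infty$ and $m=o(n^2)$.

**Theorem 2 (Cut-Off Frequency).** *Let $\omega\le1$ and write $\xi=\langle k\rangle/k_*$. Uniformly in $-m/2<k\le m/2$ and $t\in[0,T]$,*
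$$
v_k(t)=(1-\Theta_k)\,e^{-\alpha k^2t}+\Theta_k\,K(t)+r_k(t),\qquad |r_k(t)|\lesssim\begin{cases}\omega\xi^6+\omega^2\xi^4,&\xi\le1,\\ \omega\xi^{-2}+\omega^2,&\xi\ge1.\end{cases}
$$
*In particular, $|r_k(t)|\lesssim\omega$.*

The cut-off does not depend on the time step, and doubling it takes sixteen times as many spatial points. For the values $\alpha=0.02$ and $\rho=6$ used by Wang et al. (2021), a grid of 128 points has $k_*\approx8.3$.

## 4 Theoretical Assessment

We now use Theorem 2 to assess accuracy and calibration, and then show how accuracy can be restored.

### 4.1 Accuracy

Let $\|g\|_{H^s}^2=\sum_q\langle q\rangle^{2s}|\hat g_q|^2$, where $\hat g_q$ are the Fourier coefficients. The next two results are proved in Appendix A.4. In both, $t\in(0,T]$ is fixed and $n\ge m\to\infty$.

**Corollary 2 (Exact Rate).** *For $1/2<s<8$,*
$$
\sup_{\|g\|_{H^s}\le1}\|\mu^n(t,\cdot)-u(t,\cdot)\|_m\ \sim\ K(t)\,\Big(\frac s8\Big)^{s/8}\Big(1-\frac s8\Big)^{1-s/8}k_*^{-s}\ \asymp\ h^{s/4}.
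$$

Evolving the trigonometric interpolant of the same data gives error $O(h^s)$. In the worst case the PNM thus needs the fourth power of the number of evaluations of $g$ that would suffice. This matters because it was designed for problems in which those evaluations are expensive.

**Corollary 3 (Profile of a Frozen Jump).** *Let $g$ be Lipschitz on $(0,2\pi)$, with jump $J=g(0+)-g(0-)$ and with $g(0)$ equal to the mean of the two limits. Then, uniformly over grid points $x\in(-\pi,\pi]$,*
$$
\mu^n(t,x)=u(t,x)+J\,K(t)\,\Psi(k_*x)+o(1),\qquad \Psi(y)=\frac{\operatorname{sgn}y}2-\frac1\pi\int_0^\infty\frac{\sin\xi y}{\xi(1+\xi^8)}\,d\xi.
$$

The jump therefore survives at all times. Its height $JK(t)$ is set by the prior and does not depend on the diffusivity.

### 4.2 Calibration of Uncertainty

By Lemma 1, $\Sigma^n(t):=\Sigma^n(t,x_j)$ does not depend on $j$. Alongside $Z$ we consider the weaker root-mean-square score of the final state,
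$$
Z_T=\frac{\|\mu^n(T,\cdot)-u(T,\cdot)\|_m}{\hat\sigma\,\Sigma^n(T)^{1/2}}.
$$
Let $\bar Z$ and $\bar Z_T$ be the suprema of these scores over nonzero trigonometric polynomials $g$ of degree less than $m/2$. Some such restriction is needed, because a function that vanishes on the grid has $\hat\sigma=0$. The following is proved in Appendix A.5.

**Theorem 3 (Thresholds for Over-Confidence).** *Put $R=\min(n/m,\,n^3/m^3)$. If $\omega$ is sufficiently small, then*
$$
R\lesssim\bar Z_T^2\lesssim R+n^{-1},\qquad \min(n,\,n^3m^{-9/4})\lesssim\bar Z^2\lesssim n^3m^{-9/4}+n^{-1}.
$$
*Hence, as $\omega\to0$, $\bar Z_T$ is bounded if and only if $n=O(m)$, and $\bar Z$ is bounded if and only if $n^{4/3}=O(m)$.*

In this model the empirical rule $m\ge n$ has exactly the right order for the final state. It is not enough for the maximal score, since $\bar Z\asymp n^{3/8}$ when $m=n$.

**Remark 1.** We use $\hat\sigma^2$ as printed by Wang et al. (2021). There are $nm$ differential data, so the maximiser of the predictive likelihood is in fact $\hat\sigma^2/m$. That choice multiplies both scores by $\sqrt m$, and gives $\bar Z_T\asymp\sqrt n$ when $m=n$.

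**Remark 2.** The lower bounds in Theorem 3 also hold for Burgers' equation on the circle, with $-F_{1,i}$ taken from an earlier posterior mean. Indeed, fix the grids and use the initial condition $ag$ with $a\to0$. By induction on $i$, $F_{1,i}=O(a)$ and the Gram matrices converge to the invertible Gram matrices of the heat equation. So $\mu^n/a$, $\hat\sigma/|a|$ and $\Sigma^n$ converge to their linear counterparts. So does $u/a$, by the maximum principle and Duhamel's formula. The same argument shows that no bound of the form $o(h^{s/4})\|g\|_{H^s}$ can hold for Burgers' equation in the setting of Corollary 2.

### 4.3 A Remedy

Frozen modes decay like $K(t)$, so a short temporal length-scale should remove them. It also pulls the low modes towards the prior mean, but this costs only a power of $\rho$. The proof is in Appendix A.6.

**Theorem 4 (Restoration of Smoothing).** *There are an absolute constant $c_0\in(0,1]$ and a constant $C=C(\alpha,\rho_2,T)$ such that, whenever $\delta\le\rho\le\min(1,T)$,*
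$$
\max_k|v_k(t)-e^{-\alpha k^2t}|\le C\big[(h+\delta)^2\rho^{-4}+m^3e^{-c_0t/\rho}\big],\qquad t\in[0,T].
$$
*In particular, fix $t_\circ\in(0,T]$ and $s>1/2$, and take $n\ge m$ and $\rho=c_0t_\circ/(5\log m)$. For large $m$ and all $t\in[t_\circ,T]$,*
$$
\|\mu^n(t,\cdot)-u(t,\cdot)\|_m\le C'\,(h^s+h^2\log^4m)\,\|g\|_{H^s},
$$
*where $C'$ is independent of $g$ and the grids.*

## 5 Conclusion

Matching the differentiability of the prior to the PDE makes conditioning well defined, but does not make the posterior diffuse. A product prior expects all wavelengths to evolve on one time-scale, and it meets that expectation by using its freedom between grid points. For the default Matérn prior, only a vanishing fraction of the resolved modes follow the heat equation.

Our sharp results, including the remedy, concern the heat equation on the circle. For nonlinear equations we have proved lower bounds only, and we do not claim that the exponents $2/5$ and $2/3$ in Corollary 1 are optimal. Matching upper bounds remain open, as does the effect of frozen modes on the large scales through the nonlinearity.

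## A Appendix

### A.1 Proof of Corollary 1

Write $\Delta_\tau$ for a forward difference in $t$, and $\Delta_h,\Delta_\ell$ for forward differences in $x$. Expressing a difference as an iterated integral and applying Cauchy–Schwarz gives
$$
|\Delta_\ell^rw(x)|\le\ell^{r-1/2}\|w^{(r)}\|_{L^2(x,x+r\ell)}.
$$

**(i)** Theorem 1 gives $h^{p+1/2}\|\mu^n\|_{\mathcal H}\le C|J|+o(1)$. Choose $j$ with $x_j<x_*\le x_{j+1}$. Since $\mu^n(0,\cdot)$ interpolates $g$, we have $|\Delta_h^{p+1}\mu^n(0,x_j)|=|J|+O(h)$. The embedding $H^2(0,T)\subset C^1[0,T]$ gives
$$
|\Delta_h^{p+1}\mu^n(t,x_j)-\Delta_h^{p+1}\mu^n(0,x_j)|\lesssim t\,h^{p+1/2}\|\mu^n\|_{\mathcal H}\lesssim t|J|+o(1).
$$
So $|\Delta_h^{p+1}\mu^n(t,x_j)|\ge|J|/2-o(1)$ for $t\le t_*$, where $t_*$ depends only on the implied constants. Finally, $\Delta_h^{p+1}w(x_j)\to0$, and the coefficients of $\Delta_h^{p+1}$ have absolute sum $2^{p+1}$.

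For the other two parts we use $\Delta_\tau^2\Delta_\ell^3$, whose coefficients have absolute sum 32. If its stencil lies on the grid, then
$$
32E_\infty\ge|\Delta_\tau^2\Delta_\ell^3u(0,x)|-\tau^{3/2}\ell^{5/2}\|\partial_t^2\partial_x^3\mu^n\|_{L^2((0,2\tau)\times(x,x+3\ell))}. \tag{5}
$$

**(ii)** Since $\|g'\|_\infty\lesssim k^2$, Theorem 1 gives $\|\mu^n\|_{\mathcal H}\lesssim k^2h^{-2}$. By assumption, both $k^{-2}$ and $\delta$ are $o((kh)^{4/3})$. We can therefore choose $\tau\in\delta\mathbb N$ with $k^2\tau\to\infty$ and $\tau=o((kh)^{4/3})$.

Let $\ell$ be the multiple of $h$ nearest to $\pi/k$. For $0\le r<\lfloor k/2\rfloor$, let $y_r$ be the grid point nearest to $(\pi/2+4\pi r)/k$. For large $m$ the intervals $(y_r,y_r+3\ell)$ are disjoint and lie in $[0,2\pi]$. So for some $x=y_r$ the last term of (5) is
$$
\lesssim\tau^{3/2}k^{-5/2}\cdot k^{-1/2}k^2h^{-2}=k\,\tau^{3/2}(kh)^{-2}=o(k).
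$$
Also $u(t,x+b\ell)=(-1)^b\alpha ke^{-\alpha k^2t}+o(k)$ for $0\le b\le3$, uniformly in $t$. The first term on the right of (5) is therefore $8\alpha k+o(k)$. The claim follows because $\|g\|_\infty=2\alpha k/\sqrt3$.

**(iii)** Measure time from the initial instant, and let $x_*$ be the initial position of the right-hand front. There are constants $a,c>0$ with
$$
u(t,x_*+y)=a(ct-y)_++O(t^2+y^2).
$$
Fix $c_1>0$. Choose $\ell\in h\mathbb N$ with $\ell\sim c_1h^{2/3}$, then $\tau\in\delta\mathbb N$ with $\tau\sim\ell/c$, and a grid point $x=x_*+\ell+O(h)$. On the stencil, $u(2\tau,x)=a\ell+o(\ell)$ and the other eleven values are $o(\ell)$.

As $g$ is Lipschitz, $\|\mu^n\|_{\mathcal H}\lesssim h^{-2}$. Thus (5) gives $32E_\infty\ge(a-Cc_1^3-o(1))\ell$, and it suffices to take $c_1$ small. $\blacksquare$

### A.2 Proof of Lemma 1

The constraints are real, so we may allow complex-valued functions. For $w=\sum_q\hat w_q(t)e^{\mathrm iqx}$ we have $\|w\|_{\mathcal H}^2=\sum_q\|y_q\|_{\mathcal K}^2$, where $y_q=\hat w_q/\sqrt{S_q}$. On the class $q\equiv k$, the sequences
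$$
a_q=\sqrt{S_q/s_k},\qquad b_q=a_q(\lambda_k-\alpha q^2)/\epsilon_k
$$
are orthonormal. Put $V_k=\sqrt{s_k}\sum a_qy_q$ and $Y_k=\sqrt{s_k}\sum b_qy_q$, summing over the class. Then
$$
w(t,x_j)=\sum_kV_k(t)e^{\mathrm ikx_j},\qquad(\partial_t-\alpha\partial_x^2)w(t,x_j)=\sum_k(V_k'+\lambda_kV_k-\epsilon_kY_k)(t)\,e^{\mathrm ikx_j}.
$$
The class contributes $(\|V_k\|^2+\|Y_k\|^2)/s_k$ to the squared norm, plus the squared norm of a component that enters neither the constraints nor the grid values. The problem therefore decouples over $k$, and the minimiser has $(V_k,Y_k)=\tilde g_kz_k$. This gives the mean, and Cauchy–Schwarz gives the variance. In the same way, $\mu^0$ has $(V_k,Y_k)=\tilde g_k(K,0)$.

The increment $\mu^{i+1}-\mu^i$ is the least-norm function that preserves the earlier constraints and cancels the residual at step $i$. Its squared norm is the squared Mahalanobis norm of that residual, and it is orthogonal to $\mu^i$. Since also $\mu^n-\mu^0\perp\mu^0$,
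$$
n\hat\sigma^2=\|\mu^n\|_{\mathcal H}^2-\|\mu^0\|_{\mathcal H}^2=\|\mu^n-\mu^0\|_{\mathcal H}^2.\qquad\blacksquare
$$

### A.3 Proof of Theorem 2

We first estimate the parameters of (4), and then construct an approximate minimiser.

**Lemma 2.** *Uniformly in $-m/2<k\le m/2$, with constants depending only on $\alpha$ and $\rho_2$,*
$$
s_k\asymp\langle k\rangle^{-6},\qquad0\le\lambda_k-\alpha k^2\lesssim h^4\langle k\rangle^6,\qquad\epsilon_k\asymp h\langle k\rangle^3.
$$
*Moreover, for $k\ne0$, $\ \lambda_k\epsilon_k^2=\frac1{12}\alpha^3h^2k^8\,\big(1+O(k^{-2}+h|k|)\big)$.*

**Proof.** For $q=k+lm$ with $l\ne0$ we have $|q|\ge|k|$ and $|q|\asymp|l|m$. Hence $s_k=S_k+O(h^6)$ and
$$
0\le s_k(\lambda_k-\alpha k^2)=\alpha\sum_{l\ne0}S_q(q^2-k^2)\lesssim h^4.
$$
Next, $S_q(q^2-k^2)^2=(lm)^{-2}(1+O(h\langle k\rangle))$ and $\sum_{l\ne0}(lm)^{-2}=h^2/12$. Therefore
$$
s_k\epsilon_k^2=\alpha^2\sum_{l\ne0}S_q(q^2-k^2)^2-s_k(\lambda_k-\alpha k^2)^2=\tfrac1{12}\alpha^2h^2\big(1+O(h\langle k\rangle)\big).
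$$
This proves everything except the lower bound on $\epsilon_k$. For that, write the variance as a sum over pairs and keep only the pair $q=k$, $q=k+2m$:
$$
\epsilon_k^2\ge\alpha^2s_k^{-2}S_kS_{k+2m}\big((k+2m)^2-k^2\big)^2\gtrsim h^2\langle k\rangle^6.\qquad\blacksquare
$$

Now drop the index $k$ and set
$$
\Lambda=1+\lambda,\qquad d=\delta(1+\delta\Lambda),\qquad\kappa=\frac{\rho^3\lambda\epsilon^2}8,\qquad\theta=\frac\kappa{1+\kappa},\qquad\varphi(t)=e^{-\lambda t},
$$
$$
\beta=\epsilon\Lambda^{-1}+d\Lambda^{-1/2},\qquad\gamma=(1-\theta)(\epsilon\Lambda+d\Lambda^{5/2}).
$$
By Lemma 2, $\Lambda\asymp\langle k\rangle^2$ and $\epsilon\lesssim\Lambda$. The trial pair
$$
\bar z=(1-\theta)\,(\varphi,\,0)+\theta\,\big(K,\,(K'+\lambda K)/\epsilon\big)
$$
satisfies (4).

**Lemma 3.** *With $\tau=\min(t,\Lambda^{-1})$,*

(a) $P(t)\lesssim\epsilon\tau+d\sqrt\tau\le\beta\min(1,\sqrt{\Lambda t})$;

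(b) $\|\bar z-z\|\lesssim\gamma$;

(c) $\|\bar z-(K,0)\|^2\asymp(1-\theta)\Lambda^3$.

**Proof.** Let $M=(\partial_t+1/\rho)^2$. The stationary process with covariance $K$ solves $MX=2\rho^{-3/2}\dot W$, where $\dot W$ is white noise. So $\mathcal K$ is $H^2(0,T)$ with the equivalent inner product
$$
\langle v,w\rangle=v(0)w(0)+\rho^2v'(0)w'(0)+\frac{\rho^3}4\int_0^TMv\,Mw. \tag{6}
$$
Since $MK=MK'=0$ on $(0,T)$, we have $\langle K,w\rangle=w(0)$ and $\langle K',w\rangle=-w'(0)$.

*(a)* Let $(w,\zeta)\in\mathcal N$ have norm one. The function $f=w'+\lambda w-\epsilon\zeta$ vanishes on the time grid, so it equals its own piecewise linear interpolation error. Apply the first-order interpolation bound to $w'$ and the second-order bound to $\lambda w-\epsilon\zeta$. This gives
$$
\|f\|_{L^2}\lesssim\delta+\delta^2(\lambda+\epsilon)\lesssim d. \tag{7}
$$
Now (a) follows from $w(t)=\int_0^t\varphi(t-s)(\epsilon\zeta+f)(s)\,ds$, using $\|\zeta\|_\infty\lesssim1$ and Cauchy–Schwarz.

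*(b)* Since $z\perp\mathcal N$ and $\bar z-z\in\mathcal N$, it suffices to bound $\langle\bar z,(w,\zeta)\rangle$ for $(w,\zeta)$ as above. The constraints at the two endpoints give $w'(0)=\epsilon\zeta(0)$ and $\varphi(T)|w'(T)|\lesssim e^{-\lambda T}\Lambda\beta\lesssim\beta$. By (a), both $\int\varphi w$ and $\int\varphi w'=\varphi(T)w(T)+\lambda\int\varphi w$ are $O(\beta)$. Integrating by parts and using $f(0)=f(T)=0$,
$$
2\int\varphi w''=[\varphi w']_0^T+\int\varphi\,(w''+\lambda w')=[\varphi w']_0^T+\epsilon\int\varphi\zeta'+\lambda\int\varphi f.
$$
As $\|\zeta'\|_\infty\lesssim1$, we obtain
$$
\int\varphi\,Mw=-\tfrac12\epsilon\zeta(0)+O(\epsilon\Lambda^{-1}+d\Lambda^{1/2}).
$$
Because $M\varphi=(\lambda-1/\rho)^2\varphi$, equation (6) yields
$$
\langle\varphi,w\rangle=-\tfrac18\rho^3\lambda^2\epsilon\,\zeta(0)+O(\epsilon\Lambda+d\Lambda^{5/2}).
$$
On the other hand,
$$
\langle\bar z,(w,\zeta)\rangle=(1-\theta)\langle\varphi,w\rangle+\frac\theta\epsilon\big(\lambda\zeta(0)-\zeta'(0)\big),\qquad\frac\theta\epsilon=(1-\theta)\frac{\rho^3\lambda\epsilon}8.
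$$
The terms in $\zeta(0)$ cancel, and what remains is $O(\gamma)$.

*(c)* Direct calculation gives
$$
\|\bar z-(K,0)\|^2=(1-\theta)\Big[(1-\theta)\|\varphi-K\|^2+\tfrac18\theta\rho^3\lambda(\lambda^2+\rho^{-2})\Big].
$$
By (6),
$$
\|\varphi-K\|^2=\rho^2\lambda^2+\tfrac14\rho^3(\lambda-1/\rho)^4\int\varphi^2\asymp\Lambda^3.
$$
If $\lambda\ge1$, the bracket is a convex combination of two quantities of order $\Lambda^3$. If $\lambda\le1$, then $\epsilon\lesssim1$, so $1-\theta\asymp1$ and the bracket is of order one. $\blacksquare$

**Proof of Theorem 2.** We have $h\asymp k_*^{-4}$, $h+\delta\asymp\omega k_*^{-2}$ and $k_*^{-2}\lesssim\omega$. By Lemma 2, $\kappa\asymp\xi^8$ for $k\ne0$ and $\kappa\lesssim h^6$ for $k=0$. Hence $1-\theta\asymp(1+\xi^8)^{-1}$. Also $h+d\lesssim\omega k_*^{-2}(1+\omega\xi^2)$, so
$$
\beta\lesssim k_*^{-3}\Big(\xi+\frac\omega\xi\Big),\qquad\gamma\lesssim k_*^3\,\frac{\omega\xi^5(1+\omega\xi^2)}{1+\xi^8}. \tag{8}
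$$
Since $\bar z-z\in\mathcal N$, Lemma 3 gives
$$
|v(t)-(1-\theta)\varphi(t)-\theta K(t)|\lesssim\beta\gamma\min(1,\sqrt{\Lambda t}). \tag{9}
$$
By (8), $\beta\gamma$ satisfies the bound claimed for $r_k$.

It remains to replace $\theta$ by $\Theta_k$ and $\lambda$ by $\alpha k^2$. For $k\ne0$, Lemma 2 gives $\kappa=\xi^8(1+O(\omega\xi^{-2}+\omega\xi))$, and so
$$
|\theta-\Theta_k|=\frac{|\kappa-\xi^8|}{(1+\kappa)(1+\xi^8)}\lesssim\frac{\omega\xi^6}{1+\xi^8}.
$$
The same bound holds for $k=0$, because $\theta\lesssim h^6$ there. Finally,
$$
|\varphi(t)-e^{-\alpha k^2t}|\lesssim h^4\langle k\rangle^6\,te^{-\alpha k^2t}\lesssim\omega\xi^6, \tag{10}
$$
and this difference is multiplied by $1-\theta\asymp(1+\xi^8)^{-1}$. $\blacksquare$

### A.4 Proofs of Corollaries 2 and 3

Write $e_k(t)=v_k(t)-e^{-\alpha k^2t}$. Since $n\ge m$, we have $\omega\asymp\sqrt h\asymp k_*^{-2}$.

**Proof of Corollary 2.** Consider first the part of $g$ with frequencies $|q|\ge m/2$. As $s>1/2$, Cauchy–Schwarz within each residue class shows that this part and its heat flow have $\|\cdot\|_m$-norm $O(h^s)$. The $v_k$ are bounded, so this part contributes $O(h^s)=o(k_*^{-s})$.

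For the remaining part, the supremum equals $k_*^{-s}\max_{|k|<m/2}\xi^{-s}|e_k(t)|$. For fixed $t>0$, Theorem 2 gives
$$
e_k(t)=K(t)\frac{\xi^8}{1+\xi^8}+\begin{cases}O(\xi^8\langle k\rangle^{-2}),&\xi\le1,\\O(\omega),&\xi\ge1.\end{cases}
$$
After multiplication by $\xi^{-s}$ the remainder tends to zero uniformly, since $\xi^{8-s}\langle k\rangle^{-2}\le k_*^{-\min(2,8-s)}$ for $\xi\le1$. The values of $\xi$ become dense in $(0,\infty)$, and
$$
\max_{\xi>0}\frac{\xi^{8-s}}{1+\xi^8}=\Big(\frac s8\Big)^{s/8}\Big(1-\frac s8\Big)^{1-s/8}.\qquad\blacksquare
$$

**Proof of Corollary 3.** Let $g_0$ be the periodic sawtooth with $g_0(x)=\frac12\operatorname{sgn}x-x/(2\pi)$ for $|x|<2\pi$. The function $g-Jg_0$ is Lipschitz on the circle, so its Fourier coefficients are summable. Its contribution to the error tends to zero uniformly, by Theorem 2 and dominated convergence. We may therefore take $g=g_0$.

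Then $\tilde g_0=0$ and, for $k\ne0$,
$$
\tilde g_k=\frac{\cot(\pi k/m)}{2\mathrm im}=\frac1{2\pi\mathrm ik}+O(|k|m^{-2}).
$$
The remainders $r_k$ contribute $O(\omega\log m)=o(1)$. The terms $(1-\Theta_k)e^{-\alpha k^2t}$ contribute $u(t,x)+o(1)$. The terms $\Theta_kK(t)$ contribute $K(t)$ times
$$
g_0(x)-\sum_{k\in\mathbb Z\setminus\{0\}}\frac{(1-\Theta_k)e^{\mathrm ikx}}{2\pi\mathrm ik}+o(1)=g_0(x)-\int_{\mathbb R}\psi(y)\,g_0(x-y/k_*)\,dy+o(1),
$$
where $\psi(y)=\frac1{2\pi}\int e^{\mathrm i\xi y}(1+\xi^8)^{-1}d\xi$. This function is even, decays exponentially and has integral one. Uniformly in $|x|\le\pi$, the last display is therefore
$$
\tfrac12\operatorname{sgn}x-\int_0^{k_*x}\psi+o(1)=\Psi(k_*x)+o(1).\qquad\blacksquare
$$

### A.5 Proof of Theorem 3

Put $W_k(t)=s_ke_k(t)^2/N_k$, which is even in $k$. Lemma 1 and Cauchy–Schwarz give
$$
\bar Z_T^2=\frac{n\max_kW_k(T)}{\Sigma^n(T)},\qquad\bar Z^2=n\max_{i\ge1}\frac{\sum_kW_k(t_i)}{\Sigma^n(t_i)}, \tag{11}
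$$
with $k$ ranging over $|k|<m/2$. Both suprema are attained by real even $g$.

*The variance.* By Lemmas 1, 2 and 3(a),
$$
\Sigma^n(t)\lesssim\sum_k\Big(h^2\min(t,\langle k\rangle^{-2})^2+t\,\langle k\rangle^{-6}\delta^2(1+\delta\langle k\rangle^2)^2\Big)\lesssim h^2t^{3/2}+\delta^2t. \tag{12}
$$
For lower bounds we use $k=0$, where $s_0\asymp1$, $\epsilon_0\asymp h$ and $\lambda_0\lesssim h^4$. Define $w$ by $w(0)=0$ and $w'(t)=\delta\sin^2(\pi t/\delta)\,\mathbf 1_{t\le t_i}$. Then $(w,\lambda_0w/\epsilon_0)\in\mathcal N_0$ has squared norm $O(t_i)$, and $w(t_i)=\delta t_i/2$. The pair $(t,(1+\lambda_0t)/\epsilon_0)\in\mathcal N_0$ has norm $O(1/h)$. Hence
$$
\Sigma^n(t_i)\gtrsim\delta^2t_i,\qquad\Sigma^n(T)\asymp h^2+\delta^2. \tag{13}
$$

*The amplitude.* By (8),
$$
\frac{\gamma^2}{(1-\theta)\Lambda^3}\lesssim\frac{\omega^2\xi^4(1+\omega\xi^2)^2}{1+\xi^8}\lesssim\omega^2.
$$
For small $\omega$, Lemma 3(b) and (c) therefore give $N_k\asymp\langle k\rangle^6/(1+\xi^8)$. Thus
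$$
W_k(t)\asymp k_*^{-12}\,\xi^{-12}(1+\xi^8)\,e_k(t)^2. \tag{14}
$$

*Upper bounds.* Let $B_k=\xi^8+\omega^2\xi^4$ if $\xi\le1$, and $B_k=1$ otherwise. Each of $\theta$, $\beta\gamma$ and $h^4\langle k\rangle^4$ is $O(B_k)$; for $\beta\gamma$ use $2\omega\xi^6\le\xi^8+\omega^2\xi^4$. Combining (9), (10) and $|K(t)-\varphi(t)|\lesssim\min(1,\Lambda t)$ gives
$$
|e_k(t)|\lesssim B_k\min(1,\langle k\rangle\sqrt t).
$$
By (14),
$$
W_k(t)\lesssim\min(1,\langle k\rangle^2t)\,\Big[k_*^{-12}\min(\xi^4,\xi^{-4})+(h+\delta)^4\langle k\rangle^{-4}\Big].
$$
It follows that $\max_kW_k(T)\lesssim h^3+\delta^4$ and $\sum_kW_k(t)\lesssim t\,(h^{9/4}+\delta^4)$. Insert these and (13) into (11), and note that $nh^3/(h^2+\delta^2)\asymp R$. This proves both upper bounds.

*Lower bounds.* For small $\omega$ there is a grid time $t'\in[k_*^{-2},2k_*^{-2}]$. For $t\in\{t',T\}$ and $k_*\le k\le2k_*$, Theorem 2 gives
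$$
e_k(t)\ge\tfrac12\big(K(t)-e^{-\alpha k_*^2t}\big)-O(\omega)\gtrsim1,
$$
and so $W_k(t)\gtrsim k_*^{-12}\asymp h^3$. Taking $t=T$ gives $\bar Z_T^2\gtrsim R$. Taking $t=t'$, summing over $k$ and using (12) gives
$$
\bar Z^2\gtrsim\frac{n\,k_*^{-11}}{k_*^{-11}+\delta^2k_*^{-2}}\asymp\min(n,\,n^3m^{-9/4}).\qquad\blacksquare
$$

### A.6 Proof of Theorem 4

In this proof, constants do not depend on $\rho$. Rescaling time by $\rho$ turns (4) into the same problem with unit length-scale and parameters
$$
T'=T/\rho\ge1,\qquad\delta'=\delta/\rho\le1,\qquad\lambda'=\rho\lambda_k,\qquad\epsilon'=\rho\epsilon_k.
$$
Write $(v,\eta)$ for its minimiser, and now let $\varphi(t)=e^{-\lambda't}$. Integrating by parts in (6),
$$
\|v\|^2=\tfrac12(v^2-vv'+v'^2)(0)+\tfrac14\int_0^{T'}(v''^2+2v'^2+v^2)+\tfrac12(v^2+vv'+v'^2)(T'). \tag{15}
$$
All three terms are nonnegative. The norm is equivalent to that of $H^2(0,T')$, with absolute constants.

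*High frequencies: $\alpha k^2\rho\ge1$.* Here $\lambda'\ge1$. We use a cut-off argument of the kind familiar from numerical homogenisation (Målqvist and Peterseim, 2014). Let $\mathcal E(a)$ be the sum, over $v$ and $\eta$, of the last two terms of (15), with the integral restricted to $[a,T']$.

For $0\le a\le T'-1$, let $\chi$ be a translate of a fixed smooth function, equal to $1$ before $a$ and to $0$ after $a+1$. Put
$$
y(t)=\int_0^t\varphi(t-r)\,(\chi'v)(r)\,dr.
$$
Then $(\partial_t+\lambda')(\chi v-y)=\chi\,(v'+\lambda'v)$. So $(\chi v-y,\chi\eta)$ satisfies the constraints, and it agrees with $(v,\eta)$ on $[0,a]$. Young's inequality gives $\|y\|_{H^2}\le\|\chi'v\|_{H^2}$. By minimality,
$$
\mathcal E(a)\le C\big(\mathcal E(a)-\mathcal E(a+1)\big)
$$
with an absolute constant $C$.

Iterating, $\mathcal E(a)\lesssim e^{-2c_0a}\mathcal E(0)$ for an absolute $c_0\in(0,1]$. Also $\mathcal E(0)\le\|\varphi\|^2\lesssim\lambda'^3\lesssim m^6$. The Sobolev inequality on $[\max(0,a-1),T']$ now gives $|v(a)|\lesssim m^3e^{-c_0a}$. In the original time variable this reads $|v_k(t)|\lesssim m^3e^{-c_0t/\rho}$. Since $e^{-\alpha k^2t}\le e^{-t/\rho}$, the claim follows in this case.

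*Low frequencies: $\alpha k^2\rho<1$.* Here $\langle k\rangle^2\lesssim1/\rho$, so $\lambda',\epsilon'\lesssim1$. Put $b=\epsilon'+\delta'$, and let $(w,\zeta)$ be a unit vector satisfying the homogeneous constraints. As in (7), $\|w'+\lambda'w\|_{L^2}\lesssim b$, and hence $\|w\|_\infty\lesssim b\sqrt{T'}$. The constraints give the same bound for $|w'(0)|$ and $|w'(T')|$.

Two integrations by parts in (6) then give $|\langle\varphi,w\rangle|\lesssim b\,T'^{3/2}$. Thus the feasible pair $(\varphi,0)$ is within $O(b\,T'^{3/2})$ of the minimiser, and
$$
\|v-\varphi\|_\infty\lesssim(bT')^2\lesssim(h\rho^{-3/2}+\delta\rho^{-2})^2.
$$
By Lemma 2, replacing $\lambda_k$ by $\alpha k^2$ costs a further $O(h^4\rho^{-3})$. This proves the first assertion.

For the stated choice of $\rho$ and $t\ge t_\circ$, we have $m^3e^{-c_0t/\rho}\le m^{-2}$. The frequencies $|q|\ge m/2$ contribute $O(h^s)\|g\|_{H^s}$, as in Appendix A.4. $\blacksquare$
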